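\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\re}{Re}

\title[Area Laws for Unbounded Interactions]
{Entropy Area Laws and Tensor Train Ranks for Gapped Elliptic Chains}
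\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Entropy area laws, low-rank approximation, unbounded interactions,
quadratic forms, ground state}

\begin{document}

\begin{abstract}
We study unique gapped ground states of nearest neighbor chains whose sites are
separable Hilbert spaces. The interactions may be unbounded. We assume
ellipticity: each two-site term is comparable, as a quadratic form, to a sum of
single-site operators with uniformly bounded ground energies.

We prove an entropy area law if each site has at most
$\exp(\kappa\lambda^\alpha)$ levels below energy $\lambda$, with $\alpha<1$.
This fails for $\alpha>1$. For polynomially many levels our bound is linear in
the inverse gap, up to logarithms. If in addition the interactions are of lower
order, the Tensor Train ranks are polynomial in the chain length and the
inverse accuracy.

For bounded interactions no level counting is needed: the area law holds if and
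only if the single-site entropies are bounded. This removes the low-rank
hypothesis from an area law of Ali. For unbounded interactions, bounded
single-site entropies still bound the rank needed at each cut for a fixed
accuracy, but they are compatible with a volume law.
\end{abstract}

\maketitle

\section{Introduction}

When is the ground state of a differential operator in $d$ variables close to a
tensor of low rank? For chains of finite-dimensional spins, a spectral gap is
enough. Hastings \cite{Hastings} proved that the entropy across any cut is then
bounded independently of $d$. Arad, Kitaev, Landau and Vazirani \cite{AKLV}
reduced the bound to one that is essentially linear in the inverse gap. An area
law on the square lattice has recently been announced \cite{OpenAI}, and
polynomial ranks are known for spin chains with long-range couplings
\cite{SIE}. These results concern finite-dimensional sites and bounded
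interactions. A differential operator need not have either.

Ali \cite{Ali} adapted Hastings' argument to unbounded single-site operators
with bounded interactions; see also \cite{Ukai} for Hastings' factorization in
infinite volume. The area law \cite[Theorem 4.18]{Ali} assumes bounded
commutators and bounded single-site entropies. It also assumes a rate of
low-rank approximation for an operator constructed in the proof
\cite[Assumption 4.16]{Ali}. That hypothesis is not verified there. Relatively
bounded interactions and a direct proof of approximability are left open.

The closest later results are the following two. Abrahamsen, Tong, Bao, Su and
Wiebe \cite{Gauge} treat Hamiltonians that change a local quantum number by at
most one unit, with controlled strength. They obtain an entropy bound
polynomial in the inverse gap. Kim and Kuwahara \cite{KK} treat polynomials in
boson operators, with long-range couplings, when the occupation numbers have
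stretched exponential tails. They verify this for Bose--Hubbard and
parity-symmetric $\phi^4$ models, and obtain area laws and quasi-polynomial
ranks. Both papers use rapid tail decay to truncate the Hamiltonian. For rough
coefficients or singular potentials such decay is not to be expected. On the
numerical analysis side, iterative methods yield rank bounds once a low-rank
vector with good overlap is known \cite{KU}. Finding that vector is the main
difficulty, as discussed in \cite{GMSU}.

We replace these structural hypotheses by ellipticity. Let $H=\sum_jh_j$, where
\[
 N_j+N_{j+1}\le h_j\le\Lambda(N_j+N_{j+1})
\]
for single-site operators $N_j\ge0$ with $\inf\spec N_j\le J$. Suppose that $H$
has a unique ground state and a gap of at least $\Delta\in(0,J]$. Let
$q(\lambda)$ be the largest number of levels of any $N_j$ in $[0,\lambda J]$.
Our results are as follows.
\begin{enumerate}
\item If the single-site entropies are bounded, the rank needed at a cut for a
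fixed accuracy is bounded independently of $d$ (Theorem~\ref{thm:split}). If
the interactions are bounded as well, the area law holds
(Theorem~\ref{thm:area}(a)). This is the area law of \cite{Ali} without the
commutator hypothesis and without the low-rank hypothesis.
\item If $\log q(\lambda)\le\kappa\lambda^\alpha$ with $\alpha<1$, the area law
holds for all elliptic interactions. If $q(\lambda)\le(2\lambda)^\kappa$ with
$\kappa\ge1$, the entropy is at most
\[
 C(\Lambda)\,\kappa^3\,\frac J\Delta\,\log^{11}\frac{2\kappa J}\Delta
\]
(Theorem~\ref{thm:area}(b),(c)). This covers nearest neighbor operators in
divergence form on bounded domains, with merely measurable coefficients.
\item If $q(\lambda)\le(2\lambda)^\kappa$ and the interactions are of lower
order, the Tensor Train (TT) ranks for accuracy $\eps$ are polynomial in
$d/\eps$ (Theorem~\ref{thm:tt}). This covers Coulomb interactions between
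confined neighbors. For the nearest neighbor $\phi^4$ chain, and the repulsive
Bose--Hubbard chain on Fock space, it improves the quasi-polynomial bound of
\cite{KK}.
\item Ellipticity, a gap and bounded single-site entropies allow a volume law.
The area law in (2) is false for $\alpha>1$ (Proposition~\ref{prop:counter}).
\end{enumerate}

We use no Lieb--Robinson bound. Instead we express the resolvent and the heat
semigroup of $H$, by extrapolation, through those of chains in which some bonds
are cut. Several other ingredients are borrowed. The local energy bound uses
Widman's hole-filling device \cite{Widman}. The extrapolation uses
symmetrization \cite{MP}, with squares as nodes as in \cite{Spalek}. Searching
for a scale at which entropies saturate goes back to \cite{Hastings,BH}, and
patching states with recovery maps appears in \cite{BK}. The Chebyshev filter
and the choice of a rarely used bond come from \cite{ALV,AKLV}. Imaginary time
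evolution was used for related purposes in \cite{ALVV,KAA}.

Section~\ref{sec:not} fixes notation. Section~\ref{sec:ent} contains general
facts about entropy and rank. Section~\ref{sec:main} introduces the operator
class and proves the results. Section~\ref{sec:sum} reviews the argument and
its limits.

\section{Notation}\label{sec:not}

Let $\HH=\HH_1\otimes\dots\otimes\HH_d$, $d\ge2$, be a Hilbert tensor product
of separable spaces. The \emph{bond} or \emph{cut} $j$ lies between the sites
$j$ and $j+1$. A \emph{state} is a positive operator of trace one. Its marginal
on a set $X$ of sites is $\sigma_X$, and $\sigma_{i,j}:=\sigma_{[i,j]}$. We
write unions of disjoint sets by juxtaposition. The trace norm is
$\|\cdot\|_1$, and logarithms are natural. Inequalities between unbounded
operators are meant as forms, and $A[\varphi]$ is the form of $A$ at $\varphi$.

For a vector, $\rank_j$ is the Schmidt rank at cut $j$. These numbers are its
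\emph{TT ranks}. For a bounded operator $T$, $\rank_jT$ is the least number of
terms in a representation $T=\sum_iA_i\otimes B_i$ across cut $j$. Rank is
subadditive and submultiplicative, and
$\rank_jT\varphi\le\rank_jT\cdot\rank_j\varphi$. We use three more facts.
\begin{itemize}
\item[(R1)] Moving the cut past a site of dimension $q$ changes the rank of an
operator by a factor of at most $q^2$.
\item[(R2)] If $\mu$ is the largest Schmidt coefficient of $\varphi$, then
$|\inp\varphi\chi|\le\mu(\rank_j\chi)^{1/2}\|\chi\|$.
\item[(R3)] If $F(\zeta)=\sum_aF_a\zeta^a$ is holomorphic near $0\in\C^m$ and
$\rank_jF(\zeta)\le r$ for all $\zeta$, then
$\rank_jF_a\le r\prod_i(a_i+1)$.
\end{itemize}
For (R3), note that $F_a$ is a limit of difference quotients with
$\prod_i(a_i+1)$ terms. A rank bound passes to norm limits, because $\rank_jT$
is the dimension of the span of the slices $(\omega\otimes\mathrm{id})(T)$ by
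normal functionals $\omega$.

Let $\sigma$ be a state with eigenvalues $p_1\ge p_2\ge\dots$. We set
\[
 S(\sigma):=-\sum_kp_k\log p_k,\qquad
 r(\sigma,\eps):=\min\Big\{r\ge1:\sum_{k>r}p_k\le\eps^2\Big\}.
\]
Throughout, $\psi\in\HH$ is a unit vector, $\rho=\kb\psi\psi$, and
$r_j(\eps):=r(\rho_{1,j},\eps)$. For $\eps<1$ this is the least $\rank_j$ of a
vector within $\eps$ of $\psi$.

When the single-site entropies of $\rho$ are finite, we write
\[
 S(X)=S(\rho_X),\qquad S(X|Y)=S(XY)-S(Y),\qquad I(X:Z|Y)=S(X|Y)-S(X|YZ).
\]
Then $|S(X|Y)|\le S(X)$, and $I(X:Z|Y)\ge0$ by strong subadditivity \cite{LR}.
The theorem of Fawzi and Renner \cite[Theorem 5.1]{FR} holds for separable
spaces. In trace norm form, it gives a channel $\mathcal R$ (a completely
positive, trace preserving map) from $Y$ to $YZ$ with
\begin{equation}\label{eq:FR}
 \|\mathcal R(\rho_{XY})-\rho_{XYZ}\|_1\le2\sqrt{I(X:Z|Y)}.
\end{equation}
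We also use the gentle measurement lemma \cite{Wilde}. If $\tau$ is a state on
$\HH\otimes\HH'$ and $\tr[\tau(\rho\otimes1)]\ge1-x$, then
\begin{equation}\label{eq:gentle}
 \|\tau-\rho\otimes\omega\|_1\le2\sqrt x\quad\text{for some state }\omega.
\end{equation}

\section{Entropy and Low-Rank Approximation}\label{sec:ent}

The three lemmas of this section involve no Hamiltonian. The first is standard;
compare \cite{VC}.

\begin{lemma}\label{lem:basic}
Let $0<\eps<1$.
\begin{enumerate}
\item[(a)] Put $\Xi(\sigma):=\int_0^1\log r(\sigma,\sqrt t)\,dt$. Then
$\eps^2\log r(\sigma,\eps)\le\Xi(\sigma)\le S(\sigma)\le2\Xi(\sigma)+1$.
\item[(b)] If $\|T-\rho\|\le\eps/2$, then $r_j(\eps)\le r_j(1/2)\rank_jT$.
\item[(c)] Some vector within $\eps$ of $\psi$ has
$\rank_j\le r_j(\eps/d)$ for all $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The first inequality is monotonicity of $r$. The integrand equals $\log k$
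on an interval of length $p_k$, so $\Xi=\sum_kp_k\log k$. Now use $p_k\le1/k$
for the lower bound on $S$, and Gibbs' inequality with the weights
$6/(\pi k)^2$ for the upper bound.

(b) Truncating the Schmidt decomposition of $\psi$ after $r_j(1/2)$ terms gives
$\varphi$ with $\|\varphi\|\le1$ and $\inp\psi\varphi\ge3/4$. Take the vector
$T\varphi/\inp\psi\varphi$.

(c) Let $P_j$ project onto the leading $r_j(\eps/d)$ eigenvectors of
$\rho_{1,j}$. Take $P_1\cdots P_{d-1}\psi$ and telescope.
\end{proof}

The next lemma is a version of the bootstrapping argument of \cite{ALV}.

\begin{lemma}\label{lem:boot}
Let $\|\varphi\|=1$ and let $T$ be self-adjoint with $\rank_jT\le D$ and
$\|T-\kb\varphi\varphi\|\le\delta$, where $D\ge1$ and $D\delta^2\le1/400$. Then
$\varphi$ is within $1/5$ of a vector with $\rank_j\le D$.
\end{lemma}

\begin{proof}
The operator $T$ has a simple eigenvalue $\nu\ge1-\delta$, and the rest of its
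spectrum lies in $[-\delta,\delta]$. With a suitable phase, the unit
eigenvector $\varphi'$ satisfies
$\|\varphi'-\varphi\|\le\sqrt2\,\delta/(1-\delta)<0.08$. Let $\mu$ be its
largest Schmidt coefficient and $v$ the corresponding product vector. Then
$\chi:=Tv/\nu=\mu\varphi'+\xi$, with $\xi\perp\varphi'$ and
$\|\xi\|\le2\delta$. By (R2), $\mu\le\mu\sqrt D\|\chi\|$. Hence
$\mu^2\ge1/D-4\delta^2\ge0.99/D$, and $\|\chi/\mu-\varphi'\|<0.11$.
\end{proof}

Fix a cut and let $a\ge1$. We call an operator \emph{$a$-tame} if, for every
integer $i\ge1$, it is within $2^{-i}$ of an operator of rank at most $e^{ai}$.

\begin{lemma}\label{lem:power}
Let $X$ be $a$-tame with $\|X\|\le1$. For all $n,i\ge1$, the power $X^n$ is
within $2^{-i}$ of an operator of rank at most $e^{11a(n+i)}$.
\end{lemma}

\begin{proof}
Write $X=\sum_{k\ge1}X_k$ with $\|X_k\|\le3\cdot2^{-k}$ and
$\rank X_k\le2e^{ak}$. Put $N=6n+2i$. The products $X_{k_1}\cdots X_{k_n}$ with
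$k_1+\dots+k_n>N$ have total norm at most
\[
 (2/3)^N\Big(\sum_{k\ge1}3(3/4)^k\Big)^n=9^n(2/3)^N\le2^{-i}.
\]
At most $2^N$ products remain, and each has rank at most $2^ne^{aN}$.
\end{proof}

\section{Ground State Approximability}\label{sec:main}

\subsection{Local Energy Bounds}

The following assumption is in force for the rest of the paper.

\begin{assumption}\label{ass}
There are constants $\Lambda\ge1$ and $0<\Delta\le J$ with the following
properties.
\begin{enumerate}
\item (Ellipticity). For each site there is a self-adjoint operator $N_j\ge0$
on $\HH_j$ with $\inf\spec N_j\le J$. For each bond there is a symmetric form
$h_j$, defined on the form domain of $N_j+N_{j+1}$ in
$\HH_j\otimes\HH_{j+1}$, with
\[
 N_j+N_{j+1}\le h_j\le\Lambda(N_j+N_{j+1}).
\]
The operator $H$ is defined by the closed form $\sum_{j=1}^{d-1}h_j$.
\item (Gap). The unit vector $\psi$ satisfies $H\psi=E_0\psi$, and
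$H_0:=H-E_0\ge\Delta(1-\rho)$.
\end{enumerate}
\end{assumption}

\begin{definition}\label{def}
The interactions are \emph{bounded} if $\inf\spec N_j=J$ and
$h_j=N_j+N_{j+1}+\Phi_j$ with $0\le\Phi_j\le2J$. In that case we take
$\Lambda=2$. They are of \emph{lower order} if each $h_j$ is a sum of two
single-site forms and a form $\Phi_j$ with
\[
 \pm\Phi_j\le b_0J\big(1+(N_j+N_{j+1})/J\big)^\vartheta,
\]
for fixed $b_0>0$ and $0\le\vartheta<1$.
\end{definition}

Let $q(\lambda)$ be the maximum over $j$ of the dimension of the spectral
subspace of $N_j$ for $[0,\lambda J]$. We shall use one of the following three
conditions at a time. Here $s$ is a positive integer and $\kappa\ge1$.
\begin{align}
 S(\rho_{j,j})&\le s&&\text{for all }j,\label{eq:E}\\
 \log q(\lambda)&\le\kappa\lambda^\alpha&&\text{for all }\lambda\ge1,
 \label{eq:Wa}\\
 q(\lambda)&\le(2\lambda)^\kappa&&\text{for all }\lambda\ge1.\label{eq:W}
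\end{align}

\begin{remark}\label{rem:normal}
Additive constants do not affect $\psi$ or the gap. Suppose that $A_j\ge0$,
$\inf\spec A_j\le b$, and
\[
 c(A_j+A_{j+1})-b\le h_j\le C(A_j+A_{j+1})+b
\]
with $c>0$. Then $h_j+3b$ is elliptic with $N_j=cA_j+b$. So a G\aa rding
inequality and continuity of the forms suffice.

Next let $H=\sum_jH_j+\sum_j\Phi_{j,j+1}$ be bounded below, with self-adjoint
terms and $\|\Phi_{j,j+1}\|\le J$. Then each $H_j$ is bounded below. Divide
$H_j-\inf\spec H_j$ by the number of bonds at $j$ and add $J$ to obtain $N_j$.
Put $\Phi_j=\Phi_{j,j+1}+J$. Up to a constant, $H$ now has bounded interactions
in the sense of Definition~\ref{def}. This includes every operator satisfying
\cite[Assumption 4.1]{Ali}.
\end{remark}

\begin{example}
The following chains are elliptic and satisfy \eqref{eq:W}, provided that the
bounds on their coefficients are uniform in $j$. The gap remains a hypothesis.
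\begin{enumerate}
\item Let $\HH_j=L^2(\Omega)$ for a bounded domain $\Omega$, with Dirichlet
conditions, and
\[
 h_j[u]=\int(\nabla_ju,\nabla_{j+1}u)^*\,a_j(x_j,x_{j+1})\,
 (\nabla_ju,\nabla_{j+1}u).
\]
The matrices $a_j$ are measurable, bounded and uniformly positive definite.
\item On a bounded $\Omega\subset\R^3$, take Dirichlet Laplacians and the
interactions $\pm|x_j-x_{j+1}-y_j|^{-1}$, $y_j\in\R^3$. Hardy's inequality and
operator monotonicity of the square root show that these are of lower order,
with $\vartheta=1/2$.
\item On $L^2(\R)$, take $-\partial_j^2$ plus a polynomial of degree $2p\ge2$
with positive leading coefficient. Polynomial interactions of smaller degree
are of lower order. No parity is required. This includes the $\phi^4$ chain.
\item The repulsive Bose--Hubbard chain on Fock space, with a chemical
potential, has interactions of lower order. Take $A_j$ to be the square of the
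number operator.
\end{enumerate}
\end{example}

\emph{Until Section~\ref{sec:area} we use units in which $J=1$.} Put
$c_0:=16\Lambda^3$.

\begin{lemma}\label{lem:energy}
For every set $\BB$ of $n$ bonds, $\sum_{i\in\BB}h_i\le H_0+c_0n$.
\end{lemma}

\begin{proof}
We first show, using only ellipticity, that
\begin{equation}\label{eq:one}
 h_j\le H-\inf\spec H+8\Lambda^2.
\end{equation}
Take a state of finite energy $\inf\spec H+x$. Let $e_i$ be its expectation of
$h_i$, with $e_i=0$ if there is no bond $i$. Put $F_r=\sum_{|i-j|\le r}e_i$.
For $r\ge1$, trace out the sites in $[j-r+1,j+r]$ and prepare each of them in a
vector with $N_i[\cdot]\le2$. Only the bonds counted in $F_r$ are affected.
Their new energy is at most $8\Lambda r+\Lambda(e_{j-r}+e_{j+r})$. The
variational principle gives $F_r\le x+8\Lambda r+\Lambda(F_r-F_{r-1})$, that
is,
\[
 F_{r-1}\le(1-1/\Lambda)F_r+x/\Lambda+8r.
\]
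The sequence $F_r$ is bounded, so iteration yields $F_0\le x+8\Lambda^2$. This
is \eqref{eq:one}.

Removing the bonds in $\BB$ splits the chain into pieces. Choose an almost
minimizing vector for each piece; on an isolated site, almost minimize $N_i$.
Apply \eqref{eq:one} to the pieces. In the product vector, every $N_i$ then has
expectation at most $8\Lambda^2+o(1)$. Hence
$E_0\le\inf\spec(H-\sum_{\BB}h_i)+c_0n$, as claimed.
\end{proof}

Let $P$ project every site touching $\BB$ onto the subspace $N_i\le\lambda$.
The lemma gives
\begin{equation}\label{eq:P}
 1-P\le(H_0+c_0n)/\lambda.
\end{equation}
Applying this to one bond, and then to all bonds, we get for $0<\eta\le1$
\begin{equation}\label{eq:short}
 r(\rho_{j,j},\eta)\le q(c_0/\eta^2),\qquad
 r_j(\eta)\le q(c_0n/\eta^2)^n\quad\text{if }d\le n.
\end{equation}

\subsection{Ground State Density Operator}

We want to show that $\rho$ is stably determined by three overlapping
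marginals. To do so we cut bonds. Define $\varrho>1$ by
$\varrho^2=1+1/(2\Lambda)$. For a set $\BB$ of $n$ bonds and $z\in\C^\BB$, put
\[
 V_i:=\Lambda(N_i+N_{i+1})-h_i,\qquad
 V(z):=\sum_{i\in\BB}(1-z_i)V_i,\qquad H(z):=H_0+V(z).
\]
Then $H(\one)=H_0$ for $\one=(1,\dots,1)$. If $z_i=0$, then $H(z)$ has no
interaction across bond $i$. Put $A:=H_0+c_0n$. Since $0\le V_i\le\Lambda h_i$,
Lemma~\ref{lem:energy} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:M}
 M(z):=A^{-1/2}V(z)A^{-1/2},\qquad\|M(z)\|\le3\Lambda,\qquad
 \re M(z)\ge-\tfrac12\qquad(|z_i|<\varrho^2).
\end{equation}
For $\Gamma\subset\BB$, let $z^\Gamma$ be $0$ on $\Gamma$ and $1$ elsewhere.
Finally, set
\[
 \eta_k:=(2k+1)\varrho^{-k}/(1-1/\varrho).
\]

\begin{lemma}[Extrapolation]\label{lem:extra}
Divide $mk^2$ variables into $m$ groups of size $k^2$, and suppose
$m\eta_k\le1$. For each group $g$ there are real weights $c_{\Gamma_g}$,
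indexed by its nonempty subsets, with $\sum c_{\Gamma_g}=1$ and
$\sum|c_{\Gamma_g}|\le2k$, such that the following holds. For
$\Gamma=\Gamma_1\cup\dots\cup\Gamma_m$ put $c_\Gamma=\prod_gc_{\Gamma_g}$. Then
every bounded holomorphic function $F$ from $\{|z_i|<\varrho\}$ to a Banach
space satisfies
\[
 \Big\|F(\one)-\sum_\Gamma c_\Gamma F(z^\Gamma)\Big\|\le2m\eta_k\sup\|F\|.
\]
\end{lemma}

\begin{proof}
Let $m=1$. Lagrange interpolation gives $p(0)=\sum_{i=1}^kw_ip(i^2)$ for every
polynomial $p$ of degree less than $k$, where
\[
 w_i=\prod_{l\ne i}\frac{l^2}{l^2-i^2},\qquad
 |w_i|=\frac{2(k!)^2}{(k-i)!\,(k+i)!}\le2.
\]
Distribute $w_i$ equally over the subsets of size $i^2$, and give all other
subsets weight zero. Consider a monomial containing $a$ distinct variables. Its
average over the points $z^\Gamma$ with $|\Gamma|=x$ is
$\binom{k^2-x}a/\binom{k^2}a$. This is a polynomial of degree $a$ in $x$, equal
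to $1$ at $x=0$. So the formula is exact for polynomials $F$ of degree less
than $k$.

By Cauchy's estimate, the homogeneous part of $F$ of degree $l$ is bounded by
$\varrho^{-l}\sup\|F\|$ on the closed unit polydisc. Summing over $l\ge k$
bounds the error by $\eta_k\sup\|F\|$. For general $m$, treat one group after
another. The error factor is at most $(1+\eta_k)^m-1\le2m\eta_k$.
\end{proof}

\begin{proposition}\label{prop:rigid}
For each $0<\eps\le1$ there are an integer $b\ge1$ and $\delta\in(0,\eps]$,
depending only on $\eps,\Lambda,\Delta$, with the following property. Let
$U,U'\subset[1,d]$ be disjoint intervals of $b$ sites, with $U$ to the left of
$U'$. Let $\sigma$ be any state whose marginals on
\[
 [1,\max U],\qquad[\min U,\max U'],\qquad[\min U',d]
\]
are within $\delta$ of those of $\rho$ in trace norm. Then
$\|\sigma-\rho\|_1\le\eps$.
\end{proposition}

The state $\sigma$ is allowed to have infinite energy.

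\begin{proof}
Put $\theta=\eps^2\Delta/160$. Choose $k$ so large that $n:=2k^2$ and
$\eta:=88\Lambda^2\eta_k$ satisfy $\eta c_0n\le\theta$. In particular
$\eta\le1/2$. Let $b=k^2+1$. The two groups of bonds are those inside $U$ and
those inside $U'$.

\textbf{I}. For $\beta>0$ define
\[
 f(x)=\frac{\beta x}{1+\beta x},\qquad
 Y(z)=1-\big(1+\beta(A+V(z))\big)^{-1},\qquad Y=Y(\one)=f(A).
\]
With $B=(1+\beta A)^{-1/2}$ and $Z=Y^{1/2}M(z)Y^{1/2}$ we have
\[
 Y(z)=1-B(1+Z)^{-1}B=Y+B\big(Z-Z(1+Z)^{-1}Z\big)B.
\]
By \eqref{eq:M}, $\|(1+Z)^{-1}\|\le2$. Since $B$ is a contraction commuting
with $Y$, we can write $Y(z)=Y^{1/2}WY^{1/2}$ with
$\|W\|\le1+3\Lambda+18\Lambda^2\le22\Lambda^2$. For any state $\tau$, apply
Lemma~\ref{lem:extra} to $\tr\tau Y(z)$. This gives the relative error bound
\begin{equation}\label{eq:rel}
 \Big|\tr\tau Y-\sum_\Gamma c_\Gamma\tr\tau Y(z^\Gamma)\Big|\le\eta\tr\tau Y.
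\end{equation}

\textbf{II}. Each $\Gamma$ contains a bond inside $U$ and a bond inside $U'$.
Thus $A+V(z^\Gamma)=A_1^\Gamma+A_2^\Gamma+A_3^\Gamma$, where the summands act
on disjoint sets of sites, contained in the three given intervals. The sum is
nonnegative, so after shifting constants each summand is nonnegative.

For $x_1,x_2,x_3\ge0$ we have
\[
 0\le\sum_if(x_i)-f\Big(\sum_ix_i\Big)\le2\sum_if(x_i)^2.
\]
The upper bound follows from $(1+\beta\sum x_i)^{-1}\ge\prod_i(1-f(x_i))$,
which gives $f(\sum x_i)\ge\sum_if(x_i)\prod_{l\ne i}(1-f(x_l))$. By the joint
spectral calculus and the hypothesis on $\sigma$,
\begin{equation}\label{eq:add}
 \sum_\Gamma|c_\Gamma|\,\big|\tr(\sigma-\rho)Y(z^\Gamma)\big|
 \le36k^2\delta+2g(\beta),\qquad
 g(\beta):=\sum_{\Gamma,i}|c_\Gamma|\tr\rho f(A_i^\Gamma)^2.
\end{equation}

\textbf{III}. We have $\int_0^\infty f(x)^2\beta^{-2}\,d\beta=x$ and
$(A+V(z^\Gamma))[\psi]\le(1+\Lambda)c_0n$. Hence
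\[
 \int_0^\infty g(\beta)\beta^{-2}\,d\beta\le c_1:=4k^2(1+\Lambda)c_0n.
\]
Put $\beta_1=1/(c_0n+1)$ and $\beta_0=\beta_1e^{-c_1/\theta}$. Some
$\beta\in[\beta_0,\beta_1]$ satisfies $g(\beta)\le\theta\beta$. Fix it, and set
$\delta=\theta\beta_0/(36k^2)$.

Since $\tr\rho Y\le\beta c_0n$, equations \eqref{eq:rel} and \eqref{eq:add}
give
\[
 (1-\eta)\tr(\sigma-\rho)Y\le2\eta\beta c_0n+36k^2\delta+2\theta\beta
 \le5\theta\beta.
\]
On $[0,c_0n+1]$ we have $f'\ge\beta/4$. The gap therefore implies
$Y\ge f(c_0n)+\frac14\beta\Delta(1-\rho)$. It follows that
$1-\tr\sigma\rho\le40\theta/\Delta=\eps^2/4$. Now apply \eqref{eq:gentle}.
\end{proof}

\subsection{Mutual Information Bounds}

In this subsection we assume \eqref{eq:E} and nothing about $q$. We first
decouple a small set from a distant interval. We then decouple two half-chains.

\begin{lemma}\label{lem:decouple}
Assume \eqref{eq:E}. For each $0<\eps\le1$ there is an integer
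$K=K(\eps,\Lambda,\Delta)$ with the following property. Let $X$ be a nonempty
set of sites and $B$ an interval. Suppose that $B$, enlarged by $Ks|X|$ sites
on each side, lies in $[1,d]\setminus X$. Then
$\|\rho_{BX}-\rho_B\otimes\rho_X\|_1\le\eps$.
\end{lemma}

\begin{proof}
Take $b,\delta$ from Proposition~\ref{prop:rigid} for the accuracy
$\eps'=\eps^2/36$. Put $K=b\lceil8/\delta^2\rceil$ and $n=Ks|X|/b$. Let $B_i$
be $B$ enlarged by $ib$ sites on each side. Then
\[
 \sum_{i=0}^{n-1}I(X:B_{i+1}\setminus B_i\,|\,B_i)
 =S(X|B_0)-S(X|B_n)\le2s|X|.
\]
So one term is at most $\delta^2/4$. For this $i$, write
$B_{i+1}\setminus B_i=UU'$. By \eqref{eq:FR}, a channel from $B_i$ to $B_iX'$,
where $X'$ is a copy of $X$, maps $\rho_{B_{i+1}}$ to within $\delta$ of
$\rho_{B_{i+1}X}$.

Apply this channel to the whole state $\rho$. Call the result $\tau$, and put
$\sigma=\tr_{X'}\tau$. The state $\sigma$ agrees with $\rho$ outside $B_i$, and
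is within $\delta$ of it on $B_{i+1}$. Proposition~\ref{prop:rigid} gives
$\|\sigma-\rho\|_1\le\eps'$. By \eqref{eq:gentle}, $\tau$ is within
$2\sqrt{\eps'}$ of some $\rho\otimes\omega$. Hence
$\|\rho_{BX}-\rho_B\otimes\omega\|_1\le3\sqrt{\eps'}=\eps/2$. Tracing out $B$
gives $\|\rho_X-\omega\|_1\le\eps/2$, and the claim follows.
\end{proof}

\begin{theorem}\label{thm:split}
Suppose that Assumption~\ref{ass} and \eqref{eq:E} hold, and let $0<\eps<1$.
There is $C=C(\eps,\Lambda,J/\Delta)$ such that:
\begin{enumerate}
\item[(a)] For some integer $L\le(2s)^{Cs}$ and all $1\le j<d-L$,
\[
 \|\rho_{[1,j]\cup[j+L+1,d]}-\rho_{1,j}\otimes\rho_{j+L+1,d}\|_1\le\eps.
\]
\item[(b)] For every cut $j$, $\log r_j(\eps)\le(2s)^{Cs}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Take $b,\delta$ from Proposition~\ref{prop:rigid} for the accuracy $\eps$.
Take $K$ from Lemma~\ref{lem:decouple} for the accuracy $\delta/2$. Set
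\[
 n=\lceil96/\delta^2\rceil bs,\qquad l_i=b(2Ks+3)^i,\qquad l=l_n,\qquad L=5l.
\]
All the intervals chosen below lie in $[j+1,j+L]$.

Let $p_0=j+l+1$ and $U_p=[p,p+b-1]$, for $p_0\le p<p_0+2l$. Condition the
entropy of $U_p$ on the $l_i$ sites immediately to its right. Let $a_i(p)$ be
the decrease of this conditional entropy when $l_i$ is replaced by $l_{i+1}$.
Define $a_i'(p)$ in the same way with sites to the left. These numbers are
nonnegative, and both $\sum_{i<n}a_i(p)$ and $\sum_{i<n}a_i'(p)$ are at most
$2bs$. Therefore
\[
 \sum_{i=0}^{n-1}\ \sum_{p=p_0}^{p_0+l-1}
 \big(a_i(p)+a_i'(p+l_{i+1})\big)\le6bsl.
\]
Choose $i,p$ for which the summand is at most $6bs/n\le\delta^2/16$.

Put $U=U_p$ and $U'=U_{p+l_{i+1}}$. Divide the sites between them into
consecutive intervals $X,G,B$ with $|X|=|B|=l_i$. Strong subadditivity gives
\begin{align*}
 I(G:UU'|XB)&=I(U:G|XB)+I(U':G|UXB)\\
 &\le S(U|X)-S(U|XGBU')+S(U'|B)-S(U'|UXGB)\\
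 &=a_i(p)+a_i'(p+l_{i+1})\le\delta^2/16.
\end{align*}
By \eqref{eq:FR}, a channel $\mathcal R$ from $XB$ to $XGB$ maps $\rho_{UXBU'}$
to within $\delta/2$ of $\rho_{UXGBU'}$. Moreover
$Ks|UX|\le2Ksl_i\le|G|\le l$, and at least $l$ sites lie to the right of $U'$.
So Lemma~\ref{lem:decouple} gives
\[
 \|\rho_{UXBU'}-\rho_{UX}\otimes\rho_{BU'}\|_1\le\delta/2.
\]
Now consider the state
\[
 \sigma=\mathcal R\big(\rho_{1,\max X}\otimes\rho_{\min B,d}\big).
\]
It is within $\delta$ of $\rho$ on $UXGBU'$. Its marginal outside $XGB$ is
$\rho_{1,\max U}\otimes\rho_{\min U',d}$. Proposition~\ref{prop:rigid} gives
$\|\sigma-\rho\|_1\le\eps$. Tracing out $[j+1,j+L]$ proves (a).

(b) Take $L$ from (a) for the accuracy $\eps^2/2$. If $j\ge d-L$, then
$S(\rho_{1,j})\le Ls$ and Lemma~\ref{lem:basic}(a) applies. Otherwise, since
$\rho$ is pure, the joint marginal in (a) has entropy at most $Ls$. By the same
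lemma it has weight at least $1-\eps^2/2$ on a subspace of dimension
$r\le\exp(2Ls/\eps^2)$. Hence the $r$ largest eigenvalues of
$\rho_{1,j}\otimes\rho_{j+L+1,d}$ sum to at least $1-\eps^2$. These products
involve at most $r$ eigenvalues of $\rho_{1,j}$, so $r_j(\eps)\le r$.
\end{proof}

\subsection{Rank Bounds}

By Lemma~\ref{lem:basic}(a), an entropy bound requires control of $r_j(\eps)$
as $\eps\to0$. We begin with bounded interactions.

\begin{lemma}\label{lem:bounded}
Let the interactions be bounded. For $0<\eps\le1/2$, put
$\theta=\Delta\eps/256$ and $D=r(\rho_{j,j},\theta)$. Then, with an absolute
constant $C$,
\[
 \log r_j(\eps/2)\le\log r_j(\eps)+C\Delta^{-2}\log(D/\theta).
\]
\end{lemma}

\begin{proof}
\textbf{I}. Let $\Pi$ project onto the leading $D$ eigenvectors of
$\rho_{j,j}$. Let $F_i$ be the spectral projection of $N_j$ for $[i,i+1)$. Let
$P$ project $\HH_j$ onto the sum of the ranges of $F_i\Pi$,
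$0\le i<i_0:=\lceil c_0/\theta^2\rceil$. Its range has dimension at most
$Di_0$, and $P$ commutes with $\lfloor N_j\rfloor$. The vector
$\sum_{i<i_0}F_i\Pi\psi$ lies in the range of $P$. Since $N_j[\psi]\le c_0$, it
is within $2\theta$ of $\psi$. Hence $\varphi:=P\psi$ satisfies
$\|\psi-\varphi\|\le2\theta$.

The only terms of $H_0$ that may fail to commute with $P$ are $\Phi_{j-1}$,
$\Phi_j$ and at most two copies of $N_j-\lfloor N_j\rfloor$. Their sum has norm
at most $6$. So $\varphi$ is in the domain of $H$, and
\[
 \|PH_0\varphi\|=\|PH_0(1-P)\psi\|\le12\theta.
\]

\textbf{II}. Split the Schmidt decomposition at cut $j$ as
$\varphi=\varphi_{\le r}+\varphi_{>r}$, and put $t(r)=\|\varphi_{>r}\|^2$. Both
parts lie in the range of $P$. They arise from $\varphi$ by complementary
projections, which may be taken on either side of the cut. Therefore both have
finite energy, and the form $H_0-\Phi_j$ has no cross term between them.

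Let $r\ge r_j(\eps)$, $Q=\lceil(Di_0)^2\theta^{-4}\rceil$ and $r'=Qr$. Write
$t=t(r)$ and $t'=t(r')$, so that $t'\le t\le\eps^2$. Since
$\inp\psi{\varphi_{>r'}}=t'$, the gap gives
\begin{align*}
 \tfrac12\Delta t'\le H_0[\varphi_{>r'}]
 &=\inp{\varphi_{>r'}}{PH_0\varphi}
  -\inp{\varphi_{>r'}}{\Phi_j(\varphi_{\le r'}-\varphi_{\le r})}
  -\inp{\varphi_{>r'}}{P\Phi_jP\varphi_{\le r}}\\
 &\le12\theta\sqrt{t'}+2\sqrt{t'(t-t')}+2\theta^2.
\end{align*}
The last term was estimated by (R2). Indeed, $P\Phi_jP\varphi_{\le r}$ has norm
at most $2$ and rank at most $(Di_0)^2r$, while the Schmidt coefficients of
$\varphi_{>r'}$ are at most $(r')^{-1/2}$.

If $\sqrt{t'}\ge\eps/4=64\theta/\Delta$, the first and third terms sum to at
most $\Delta t'/4$. Then $t\ge(1+\Delta^2/64)t'$. Starting from $r=r_j(\eps)$,
we therefore reach $\sqrt{t(r)}\le\eps/4$ after at most
$\lceil256/\Delta^2\rceil$ multiplications by $Q$. As
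$\eps/4+2\theta\le\eps/2$, the lemma follows.
\end{proof}

For unbounded interactions we truncate the heat semigroup instead of $H$.

\begin{lemma}\label{lem:heat}
Let $m\eta_k\le\eta\le1$. Divide $n=mk^2$ consecutive bonds into $m$
consecutive groups of size $k^2$, and let $j_g$ be the first bond of group $g$.
Put $\beta=1/(c_0n)$ and $\lambda=c_0n/\eta^2$, and suppose
$q=q(\lambda)<\infty$. Let $P$ be as in \eqref{eq:P}. There is a holomorphic
family $T(\zeta)$ of operators on the range of $P$, defined for
$|\zeta_1|,\dots,|\zeta_m|<\varrho$, such that:
\begin{enumerate}
\item[(a)] $\|T(\zeta)\|\le6$, and $T(\zeta)$ is self-adjoint for real $\zeta$.
\item[(b)] $\|T(\one)P-e^{-\beta H_0}\|\le6\eta$.
\item[(c)] $\rank_{j_g}T(\zeta)\le D_0:=(2q^2)^{k^2}$. If $\zeta_g=0$, then
$\rank_{j_g}T(\zeta)\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $|z_i|<\varrho^2$, \eqref{eq:M} shows that the forms $H(z)$ are closed and
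uniformly sectorial on a common domain, with $\re H(z)\ge-c_0n/2$. They depend
affinely on $z$. Such forms generate semigroups that are holomorphic in $z$ in
operator norm \cite[Sections VII.4 and IX.1--2]{Kato}, and here
$\|e^{-\beta H(z)}\|\le e^{1/2}\le2$. Let $\zeta\cdot z$ be obtained from $z$
by multiplying the variables of group $g$ by $\zeta_g$. Define
\[
 T(\zeta)=\sum_\Gamma c_\Gamma\,Pe^{-\beta H(\zeta\cdot z^\Gamma)}P.
\]
By Lemma~\ref{lem:extra}, this is within $4\eta$ of
$Pe^{-\beta H(\zeta\cdot\one)}P$. This proves (a). By \eqref{eq:P},
\[
 \|(1-P)e^{-\beta H_0}\|^2\le\eta^2\sup_{x\ge0}(1+x)e^{-2x}=\eta^2,
\]
and (b) follows.

For (c), fix $\Gamma_g$ and a bond $i\in\Gamma_g$. The semigroup is a tensor
product across $i$. The groups before $g$ enter only its left factor, and the
groups after $g$ only its right factor. The weights $c_\Gamma$ and the
projection $P$ factorize as well. So the sum over all other $\Gamma_{g'}$ has
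$\rank_i\le1$. Move the cut to $j_g$ by (R1), and sum over the at most
$2^{k^2}$ sets $\Gamma_g$. If $\zeta_g=0$, the semigroups do not depend on
$\Gamma_g$, and we may take $i=j_g$.
\end{proof}

In the next two lemmas, all constants depend only on $\Lambda$.

\begin{lemma}\label{lem:tail}
For $0<\eps\le1/2$ and $t=\log(2/(\eps\Delta))$,
\[
 \log r_j(\eps)\le\log r_j(1/2)
 +\frac{Ct^5}\Delta\log\Big(2q\Big(\frac{Ct^8}{\eps^2\Delta^2}\Big)\Big).
\]
\end{lemma}

\begin{proof}
We may assume that the right side is finite. Take $m=1$, $k=\lceil C_1t\rceil$,
$n=k^2$, and
\[
 u=\lceil c_0n\Delta^{-1}\log(8/\eps)\rceil,\qquad\eta=\eps/(100u).
\]
Then $\eta\ge ce^{-2t}/k^2$, so $\eta_k\le\eta$ for large $C_1$. Also
$u\le Ct^3/\Delta$ and $c_0n/\eta^2\le Ct^8/(\eps\Delta)^2$. If $d\le n$, use
\eqref{eq:short}. Otherwise apply Lemma~\ref{lem:heat} to $n$ consecutive bonds
containing $j$, and put $T=T(\one)P$. Then
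\[
 \|T^u-\rho\|\le(1+6\eta)^u-1+e^{-u\beta\Delta}\le\eps/4,\qquad
 \rank_jT^u\le(2q^4)^{nu}.
\]
Lemma~\ref{lem:basic}(b) finishes the proof.
\end{proof}

Under \eqref{eq:W}, the bound on $r_j(1/2)$ from Theorem~\ref{thm:split} can be
much improved.

\begin{lemma}\label{lem:weyl}
Under \eqref{eq:W},
$\log r_j(1/2)\le C\kappa^3\Delta^{-1}\log^{11}(2\kappa/\Delta)$.
\end{lemma}

\begin{proof}
For an integer $m\ge2$, chosen at the end, put
\[
 t=\log(2m/\Delta),\quad k=\lceil C_1t\rceil,\quad n=mk^2,\quad
 \gamma=\Delta/(c_0n),\quad\eta=\gamma/1000.
\]
For large $C_1$ we have $m\eta_k\le\eta$. The number $q=q(c_0n/\eta^2)$
satisfies $\log(2q)\le C\kappa t$. We shall prove
\begin{equation}\label{eq:goal}
 \log r_j(1/2)\le C\kappa mt^3.
\end{equation}
If $d\le n$, this follows from \eqref{eq:short}. Otherwise apply
Lemma~\ref{lem:heat} to $n$ consecutive bonds containing $j$, and work on the
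range of $P$.

\textbf{I}. By Lemma~\ref{lem:heat}(b) and the min-max principle, $T(\one)$ has
a simple top eigenvalue $\nu\ge1-6\eta$. The rest of its spectrum lies in
$[-x_0,x_0]$, where $x_0=1-\gamma/2$. The unit eigenvector $\varphi$ satisfies
\[
 1-12\eta\le\inp\varphi{e^{-\beta H_0}\varphi}
 \le1-\tfrac\gamma2\big(1-|\inp\psi\varphi|^2\big).
\]
So $\|\varphi-\psi\|\le1/4$ for a suitable phase.

Let $\ell=m^2$, let $\mathsf T_\ell$ be the Chebyshev polynomial of degree
$\ell$, and set
\[
 Q(\zeta)=\frac{\mathsf T_\ell(T(\zeta)/x_0)}{\mathsf T_\ell(\nu/x_0)}
 =\sum_aQ_a\zeta^a.
\]
Since $\nu/x_0\ge1+\gamma/4$, the denominator is at least
$\frac12(1+\sqrt{\gamma/2})^\ell$. Hence
$\|Q(\one)-\kb\varphi\varphi\|\le2e^{-\ell\sqrt\gamma/2}$. The absolute values
of the coefficients of $\mathsf T_\ell$ sum to at most $3^\ell$, so
$\|Q(\zeta)\|\le36^\ell$. By Cauchy's estimate, the homogeneous part of degree
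$l$ has norm at most $36^\ell\varrho^{-l}$ at $\one$. For a large integer
$C_2$, the self-adjoint operator $\widetilde Q=\sum_{|a|\le C_2\ell}Q_a$
therefore satisfies
\[
 \|\widetilde Q-\kb\varphi\varphi\|\le\delta:=3e^{-\ell\sqrt\gamma/2}.
\]

\textbf{II}. If $|a|\le C_2\ell$, then $a_g\le C_2m$ for some $g$. Fix the
other variables and expand in $\zeta_g$. By Lemma~\ref{lem:heat}(c) and (R3),
the coefficient of $\zeta_g^i$ in $T$ has $\rank_{j_g}\le(2D_0)^i$. This holds
for $i=0$ as well. In a power $T^l$ with $l\le\ell$, the coefficient of
$\zeta_g^{a_g}$ is a sum of at most $\ell^{a_g}$ products of such coefficients.
The corresponding coefficient of $Q$ thus has rank at most
$(\ell+1)(2\ell D_0)^{C_2m}$.

Apply (R3) in the other variables, move the cut to $j$ by (R1), and sum over
$a$. This gives
\[
 \rank_j\widetilde Q\le D:=(C_2\ell+1)^{2m}(\ell+1)(2\ell D_0)^{C_2m}q^{2n},
 \qquad\log D\le C\kappa mt^3.
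\]

\textbf{III}. We have $\ell\sqrt\gamma\ge cm^{3/2}\Delta^{1/2}/t$. Hence
$D\delta^2\le1/400$ as soon as $m\ge C\kappa^2t^8/\Delta$. This holds for
\[
 m=\lceil C_3\kappa^2\Delta^{-1}\log^8(2\kappa/\Delta)\rceil
\]
with $C_3$ large, because then $t\le C\log(C_3)\log(2\kappa/\Delta)$. By
Lemma~\ref{lem:boot}, $\psi$ is within $1/4+1/5$ of a vector of rank at most
$D$. This proves \eqref{eq:goal}, and with it the lemma.
\end{proof}

\begin{lemma}\label{lem:lower}
Assume \eqref{eq:W}, and let the interactions be of lower order. Then
$r_j(\eps)\le r_j(1/2)\,\eps^{-C/\Delta}$ for $0<\eps\le1/2$, with
$C=C(\Lambda,\kappa,b_0,\vartheta)$.
\end{lemma}

\begin{proof}
In this proof, constants depend only on $\Lambda,\kappa,b_0,\vartheta$.
``Tame'' means $a$-tame at cut $j$ for such a constant $a$.

Put $N=1+N_j+N_{j+1}$. Lemma~\ref{lem:energy} gives $N\le H_0+c_0+1$. By
Young's inequality, $\pm\Phi_j\le H_0/4+C$. For a large constant $c$, the
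operator $G=H_0-\Phi_j+c$ therefore satisfies
\[
 G\ge1,\qquad N\le2G,\qquad\pm\Phi_j\le G/2.
\]
It has no interaction across $j$. Write $G=G_L\otimes1+1\otimes G_R$ with
$G_L\ge0$ and $G_R\ge1$. For $0<\eta<1$, the operator
\[
 \sum_{0\le i<\eta^{-3}}1_{[i\eta,(i+1)\eta)}(G_L)\otimes(i\eta+G_R)^{-1/2}
\]
is within $\eta$ of $G^{-1/2}$. So $G^{-1/2}$ is tame.

Let $M=G^{-1/2}\Phi_jG^{-1/2}$, so that $\|M\|\le1/2$. Let $P$ project the
sites $j$ and $j+1$ onto $N_i\le\lambda$. We have
$\|N^{-\vartheta/2}\Phi_jN^{-\vartheta/2}\|\le b_0$ and
$\|(1-P)N^{\vartheta/2}G^{-1/2}\|\le\sqrt2\lambda^{-(1-\vartheta)/2}$. Hence
\[
 \|M-G^{-1/2}P\Phi_jPG^{-1/2}\|\le4b_0\lambda^{-(1-\vartheta)/2}.
\]
The operator $P\Phi_jP$ has norm at most $b_0(1+2\lambda)$ and rank at most
$(2\lambda)^{2\kappa}$. Approximating $G^{-1/2}$ with $\eta=\lambda^{-2}$ shows
that $M$ is tame.

Truncate the Neumann series of $(1+M)^{-1}$ after $i+2$ terms. Approximate each
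term to within $2^{-2i-2}$ by Lemma~\ref{lem:power}. This shows that
$(1+M)^{-1}$ is tame. Consequently so is the contraction
\[
 R=c(H_0+c)^{-1}=cG^{-1/2}(1+M)^{-1}G^{-1/2}.
\]
Finally, $\|R^n-\rho\|\le(1+\Delta/c)^{-n}\le\eps/4$ for some
$n\le C\Delta^{-1}\log(1/\eps)$. Approximate $R^n$ to within $\eps/4$ by
Lemma~\ref{lem:power}, and apply Lemma~\ref{lem:basic}(b).
\end{proof}

\subsection{Area Law}\label{sec:area}

We restore $J$ in the statements.

\begin{theorem}[Area Law]\label{thm:area}
Under Assumption~\ref{ass}, the following hold for every $d$ and every cut $j$.
\begin{enumerate}
\item[(a)] If the interactions are bounded and \eqref{eq:E} holds, then
$S(\rho_{1,j})\le(2s)^{Cs}$ with $C=C(J/\Delta)$.
\item[(b)] If \eqref{eq:Wa} holds with $0\le\alpha<1$, then
$S(\rho_{1,j})\le C(\Lambda,J/\Delta,\kappa,\alpha)$.
\item[(c)] If \eqref{eq:W} holds, then
\[
 S(\rho_{1,j})\le C(\Lambda)\,\kappa^3\,\frac J\Delta\,
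 \log^{11}\frac{2\kappa J}\Delta.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $J=1$. By Lemma~\ref{lem:basic}(a), it suffices to bound
$\Xi(\rho_{1,j})$.

(a) Put $\theta_i=2^{-i}\Delta/256$ and $D_i=r(\rho_{j,j},\theta_i)$.
Integration over the intervals $(\theta_{i+1}^2,\theta_i^2]$ shows that
$\frac34\sum_i\theta_i^2\log D_i\le\Xi(\rho_{j,j})\le s$. By
Lemma~\ref{lem:bounded},
\begin{align*}
 \Xi(\rho_{1,j})
 &\le\log r_j(1/2)+\sum_{i\ge1}4^{-i}\log\frac{r_j(2^{-i-1})}{r_j(2^{-i})}\\
 &\le\log r_j(1/2)+C\Delta^{-2}\sum_{i\ge1}4^{-i}\log(D_i/\theta_i)
 \le\log r_j(1/2)+C\Delta^{-4}s.
\end{align*}
Theorem~\ref{thm:split}(b) bounds the first term.

(b) By \eqref{eq:short},
$\Xi(\rho_{i,i})\le\kappa c_0^\alpha/(1-\alpha)$ for all $i$. So \eqref{eq:E}
holds, and Theorem~\ref{thm:split}(b) bounds $r_j(1/2)$. Lemma~\ref{lem:tail}
then gives $\log r_j(\sqrt t)\le Ct^{-\alpha}\log^{13}(2/t)$ for $0<t<1$. This
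is integrable.

(c) Lemmas~\ref{lem:tail} and~\ref{lem:weyl} give, for $0<\eps\le1/2$,
\begin{equation}\label{eq:full}
 \log r_j(\eps)\le\frac{C(\Lambda)}\Delta
 \Big(\kappa^3\log^{11}\frac{2\kappa}\Delta
 +\kappa\log^6\frac2{\eps\Delta}\Big).
\end{equation}
Set $\eps=\sqrt t$ and integrate.
\end{proof}

Condition \eqref{eq:E} is also necessary for an area law, since
$S(\rho_{j,j})\le S(\rho_{1,j-1})+S(\rho_{1,j})$. For bounded interactions and
a uniform gap, part (a) is therefore a characterization.

\begin{theorem}[Approximability]\label{thm:tt}
Suppose that Assumption~\ref{ass} and \eqref{eq:W} hold, and let
$0<\eps\le1/2$. Some vector within $\eps$ of $\psi$ has all TT ranks at most
$\exp(C\log^6(d/\eps))$, where $C=C(\Lambda,\kappa,J/\Delta)$. If the
interactions are of lower order, the ranks can be taken to be at most
\[
 C\,(d/\eps)^{C'J/\Delta},\qquad C'=C'(\Lambda,\kappa,b_0,\vartheta).
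\]
\end{theorem}

\begin{proof}
Combine Lemma~\ref{lem:basic}(c) with \eqref{eq:full} for the first claim. Use
Lemmas~\ref{lem:weyl} and~\ref{lem:lower} in place of \eqref{eq:full} for the
second.
\end{proof}

\subsection{Counterexamples}

Part (a) of Theorem~\ref{thm:area} does not extend to all elliptic
interactions, and part (b) does not extend to $\alpha>1$.

\begin{proposition}\label{prop:counter}
There are chains satisfying Assumption~\ref{ass} with $\Lambda=3$, $J=1$ and
$\Delta=3/4$ that have the following properties.
\begin{enumerate}
\item[(a)] For each even $d\ge4$, there is one with $S(\rho_{j,j})\le4$ for all
$j$ and $S(\rho_{1,d/2})\ge d/2-1$.
\item[(b)] For each $\alpha>1$, there are such chains with $d=2$ that satisfy
\eqref{eq:Wa} with $\kappa=1$ and have arbitrarily large $S(\rho_{1,1})$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) We first entangle two distant sites through intermediate levels of very
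high energy. Fix $L\ge2$ and $0<a\le1/2$. The sites $1,\dots,L$ have the
orthonormal basis $e_0,e_1,\dots,e_D$. All other sites are one-dimensional. Let
$T_1=T_L=1$, and $T_i=T\ge1$ for $1<i<L$. Put $M_i=T_i(1-\kb{e_0}{e_0})$, with
$M_i=0$ outside $[1,L]$, and let $\Omega=D^{-1/2}\sum_{x=1}^De_x\otimes e_x$.
Define bond operators
\begin{align*}
 X_1&=a\sqrt{T_2}\,\big(\kb\Omega{e_0\otimes e_0}+\text{adjoint}\big)-a^2,\\
 X_i&=\sqrt{T_iT_{i+1}}\sum_{x=1}^D
 \big(\kb{e_0\otimes e_x}{e_x\otimes e_0}+\text{adjoint}\big),\qquad2\le i<L,
\end{align*}
and $X_i=0$ otherwise. For $0\le i\le L$ put $g_i=2(M_i+M_{i+1})-X_i$. The
Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:g}
 M_i+M_{i+1}\le g_i\le3(M_i+M_{i+1})+2a^2.
\end{equation}
Let $\varphi_1=e_0^{\otimes L}$. Then
$\sum g_i\ge\sum M_i\ge1-\kb{\varphi_1}{\varphi_1}$, while
$\sum g_i[\varphi_1]=a^2$. So $\sum g_i$ has a unique ground state, with energy
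$E\in[0,a^2]$ and gap at least $3/4$.

For $2\le i\le L$, let $\varphi_i$ consist of $\Omega$ on the sites $1$ and $i$,
and $e_0$ elsewhere. The span of $\varphi_1,\dots,\varphi_L$ is invariant. It
contains the ground state, because it contains a vector of energy less than
$1$. Write the ground state as $\sum u_i\varphi_i$. The coefficients do not
depend on $D$. Put $v_i=\sqrt{T_i}u_i$ and $v_{L+1}=0$. Then
$\sum_{i\ge2}|v_i|^2\le a^2$, so $|v_1|^2\ge3/4$. For $2\le i\le L$ the
eigenvalue equation reads
\[
 \frac{4T_i+4+a^2-E}{T_i}\,v_i=a_iv_{i-1}+v_{i+1},\qquad
 a_2=a,\quad a_i=1\ \ (i>2).
\]
The coefficient on the left lies in $[0,9]$. Solving backwards gives
$a|v_1|\le10^L|v_L|$. Thus $p:=|u_L|^2$ is bounded below independently of $T$,
whereas $|u_i|^2\le1/T$ for $1<i<L$.

Choose $D=\lceil e^{1/p}\rceil$. Then $1\le p\log D\le2$, and $D$ stays bounded
as $T\to\infty$. At each cut inside $[1,L]$, the squared Schmidt coefficients
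are $1-p'$ and $D$ copies of $p'/D$, for some $p'\ge p$. The entropy there is
at least $1$. As $T\to\infty$, the entropies of the inner sites tend to zero.
Those of the two end sites are at most $2+\log2+o(1)$.

Now take the tensor product of such systems for $k=1,\dots,d/2-1$. System $k$
has $a=2^{-k}$ and $L=2k$, and occupies the sites $d/2-k+1,\dots,d/2+k$. Choose
its $T$ so that its inner sites have entropy at most $2^{-k}$ and its end sites
at most $3$. Set
\[
 N_j=1+\sum_kM_j^{(k)},\qquad h_j=2+\sum_kg_j^{(k)}.
\]
Ellipticity with $\Lambda=3$ follows from \eqref{eq:g}. The gap is at least
$3/4$, and entropies add. Each site is an end site of at most one system, and
every system crosses the middle cut. This proves (a).

(b) Take two sites with $T_1=T_2=T$ and $a=1/2$. Put $N_i=1+M_i$ and
$h_1=2+g_1$. Ellipticity and the gap follow as before. On the span of
$e_0\otimes e_0$ and $\Omega$, the Hamiltonian is, up to a constant,
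\[
 \begin{pmatrix}0&-\sqrt T/2\\-\sqrt T/2&4T\end{pmatrix}.
\]
So the weight of $\Omega$ in the ground state is $(1+o(1))/(64T)$. With
$D+1=\lfloor e^{T^\alpha}\rfloor$, condition \eqref{eq:Wa} holds for
$\kappa=1$. The entropy is at least $(1+o(1))T^{\alpha-1}/64$, which tends to
infinity.
\end{proof}

\section{Summary}\label{sec:sum}

\subsection*{Key Ingredients}
Ellipticity bounds the energy of any $n$ bonds by $H_0+O(n)$, whatever the
length of the chain. This makes the resolvent and the semigroup analytic in the
couplings, on a polydisc that contains both the full chain and the cut chains.
Extrapolation from the cut chains then does the work that Lieb--Robinson bounds
do in \cite{Hastings,Ali}. For the resolvent, it shows that three marginals
determine the ground state. For the semigroup, it produces an operator of small
rank to which the method of \cite{AKLV} can be adapted.

\subsection*{Assumptions on the Hamiltonian}
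Parts (b) and (c) of Theorem~\ref{thm:area}, and Theorem~\ref{thm:tt}, assume
nothing about the ground state beyond uniqueness and the gap. Part (a) adds
only a condition that every area law implies. We have not settled the endpoint
$\alpha=1$ of \eqref{eq:Wa}. We also do not know whether polynomial TT ranks
hold for every elliptic chain satisfying \eqref{eq:W}.

\subsection*{Constants}
The constants in Theorem~\ref{thm:split} and Theorem~\ref{thm:area}(a),(b) are
effective but very large, because their proofs search through many scales. The
nearly linear dependence on $J/\Delta$ is proved only under \eqref{eq:W}. We
have not optimized the powers of the logarithms.

\subsection*{Beyond Nearest Neighbors}
The results concern chains with interactions between neighbors. They do not
cover the long-range couplings of \cite{KK}, the full electronic Schr\"odinger
operator, or higher-dimensional lattices. The rank bounds are existence
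statements, and we give no algorithm for finding the approximations.

\end{document}
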